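\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Tar}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Bilinear Controllability of the Advection-Diffusion Equation on Rough Domains and the Cost of Fast Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact controllability of the advection-diffusion equation with zero-flux boundary condition, where the control is a velocity field bounded in space and time. Elamvazhuthi, Kuiper, Kawski, and Berman showed that on bounded $C^{1,1}$ or convex domains satisfying a chain condition, every square-integrable density can be steered to every uniformly positive density in $W^{1,\infty}$. We consider any domain of finite volume that supports the $L^1$-Poincar\'e inequality. We prove that these targets can be reached from every probability measure in every positive time if and only if the Neumann heat semigroup is ultracontractive. In particular, controllability holds on bounded domains whose boundary is locally a graph with modulus of continuity $|\log r|^{-\beta}$, $\beta>1/2$. It can fail for $\beta=1/2$, even for square-integrable data. Under an integral condition on the isoperimetric profile, which holds for $\beta>1$, we prove two further results. First, the reachable set depends neither on the initial measure nor on the time. Second, for each reachable target, $T$ times the least speed needed to reach it in time $T$ converges, as $T\to0$, to its $\infty$-Wasserstein distance from the initial measure in the geodesic metric of the domain. This formula can fail for $\beta=1$.
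\end{abstract}

\section{Introduction}

A large swarm of independent agents, moving with noise in a confined region, is described by a density that solves an advection-diffusion equation. The velocity field programmed into the agents enters this equation as a bilinear control. Real environments have corners and narrow recesses, and real agents have a maximal speed. This raises two questions: {\it in which regions can a swarm be brought exactly to a prescribed density with bounded velocities, and how large must the velocities be?}

Steering a diffusion between given distributions with controls of finite energy was studied on $\R^n$ by Blaqui\`ere \cite{Bla} and Dai Pra \cite{Dai}, on the torus by Porretta \cite{Por}, and on smooth bounded domains by Caluya and Halder \cite{CH}. For bounded controls, the closest earlier work is that of Elamvazhuthi, Kuiper, Kawski, and Berman \cite{EKKB}, which extends the one-dimensional result \cite{EKB}. Their main theorem concerns bounded domains that are $C^{1,1}$ or convex and satisfy a chain condition. It states that every density in $L^2$ can be steered, in any positive time, to every density in $W^{1,\infty}$ with a positive lower bound. The proof uses uniform gradient bounds for the Neumann problem, which already fail at a reentrant corner. Later work has treated local controllability with localized controls on smooth domains \cite{DL}, scalar controls in one dimension \cite{ACU}, and transport with nonholonomic constraints (see \cite{Ela}). We know of no earlier result that identifies the domains on which bounded controls suffice, or that determines their size in short time.

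Our first contribution is a criterion for controllability. On a domain of finite volume with the $L^1$-Poincar\'e inequality, controllability from all probability measures in all positive times is equivalent to ultracontractivity of the Neumann heat semigroup (Theorem \ref{main}). The targets are the endpoints of all trajectories that have positive upper and lower bounds, and they include the targets of \cite{EKKB}. The $L^1$-Poincar\'e inequality holds on every bounded domain whose boundary is locally a continuous graph, and it is itself equivalent to a linear bound on the cost of small corrections (Proposition \ref{local}). We deduce that the boundary only needs a modulus of continuity $\omega$ with $\int_0^1\omega(r)^2dr/r<\infty$. This covers all bounded Lipschitz and H\"older domains, with no chain condition. For the modulus $|\log r|^{-1/2}$, the conclusion of the theorem in \cite{EKKB} can be false (Theorem \ref{rough}).

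Our second contribution concerns domains whose isoperimetric profile has a lower bound $J$, in the sense of Definition \ref{defJ}, with $\int_0^1ds/J(s)<\infty$. A boundary modulus with $\int_0^1\omega(r)dr/r<\infty$ is enough. On these domains our class of targets is the whole reachable set (Theorem \ref{reach}). For a target $f$ in this class, let $\cost_T(\mu,f)$ be the infimum of $\|\bv\|_\infty$ over the controls that steer $\mu$ to $f$ in time $T$. We give an explicit bound on $\cost_T(\mu,f)$ that is uniform in $\mu$ (Theorem \ref{explicit}), and we prove that
\[
\lim_{T\to0}T\,\cost_T(\mu,f)=W_\infty(\mu,f),
\]
where $W_\infty$ is the $\infty$-Wasserstein distance for the geodesic metric (Theorem \ref{limit}). The formula can fail for the modulus $|\log r|^{-1}$ (Proposition \ref{fail}). Hence both conditions on $\omega$ are sharp on the logarithmic scale. The counterpart of this limit for the quadratic energy is due to Mikami \cite{Mik}; see also L\'eonard \cite{Leo}. In contrast to an energy cost, a speed limit applies to every portion of the mass, however small, including the mass that has diffused into the recesses of the domain.

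Several tools are borrowed. Lemma \ref{interp} is a variant of Moser's interpolation \cite{Mos65}. The pointwise bounds use arguments of Nash \cite{Nash}, Moser \cite{Mos64}, and Grigor'yan \cite{Gri}, and the exponential weights of Davies \cite{Dav}. Convexity in the flux variable is the observation of Benamou and Brenier \cite{BB}, and the dual Hamilton--Jacobi--Bellman equation is standard in stochastic transport \cite{MT}. The main new step is Lemma \ref{key}, a monotonicity formula for tail averages of the solution of that equation. It is modeled on the isoperimetric method for mixing times of Lov\'asz, Simonovits, and Kannan \cite{LS,LK}. Our controls come from separation arguments and are not given in closed form.

Section \ref{secN} fixes notation, and Section \ref{secP} states the problems. Section \ref{secC} treats controllability and the reachable set. Section \ref{secF} treats the size of the controls, and Section \ref{secE} concludes.

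\section{Notation}
\label{secN}

Throughout, $\Omega\subset\R^n$ is open and connected and has finite volume. After a dilation, which only rescales time and velocity, we assume that $|\Omega|=1$. Function spaces are real. Spaces and spatial integrals are taken over $\Omega$ unless otherwise indicated. We write $\|\cdot\|_p$ for the $L^p$ norm and $\ip{\cdot}{\cdot}$ for the pairing given by the integral. A {\it density} is a non-negative function with integral $1$. The set of Borel probability measures on $\Omega$ is $\mathcal{P}(\Omega)$, and densities are regarded as elements of it. Unspecified positive constants are denoted by $c$ and $C$.

The {\it geodesic distance} $d(x,x')$ is the infimum of the lengths of polygonal paths in $\Omega$ from $x$ to $x'$. For $\mu,\nu\in\mathcal{P}(\Omega)$, we set $W_\infty(\mu,\nu)=\inf_\pi\|d\|_{L^\infty(\pi)}$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

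\begin{definition}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and concave, and vanish exactly at $0$. We call $\Omega$ a \textbf{$C^{0,\omega}$ domain} if it is bounded and, near each boundary point and in suitable Cartesian coordinates, is given by $x_n<g(x_1,\dots,x_{n-1})$, where $|g(\xi)-g(\xi')|\le C\omega(|\xi-\xi'|)$.
\end{definition}

Such a modulus $\omega$ is nondecreasing, and $\omega(r)/r$ is nonincreasing. We denote by $\omega_\beta$ a modulus that equals $|\log r|^{-\beta}$ for small $r$.

\begin{definition}
We say that $\Omega$ supports the \textbf{$L^1$-Poincar\'e inequality} if there is $C_P>0$ such that
\begin{equation}
\|u-\ip{u}{1}\|_1\le C_P\|\nabla u\|_1\qquad\text{for all }u\in H^1.\tag{P}
\end{equation}
\end{definition}

\begin{definition}
\label{defJ}
Let $J:(0,1)\to(0,\infty)$ be continuous and nondecreasing on $(0,1/2]$, with $J(s)=J(1-s)$, and let $h(s):=J(s)/s$ be nonincreasing. Put $J(0)=J(1)=0$. We call $J$ an \textbf{isoperimetric function} of $\Omega$ if
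\begin{equation}
\label{iso}
\|\nabla u\|_1\ge\int_\R J(|\{u<k\}|)\,dk\qquad\text{for all }u\in W^{1,1}.
\end{equation}
We say that $\Omega$ satisfies \textbf{condition (I)} if it has an isoperimetric function with
\begin{equation}
\Lambda:=\int_0^1\frac{ds}{J(s)}<\infty.\tag{I}
\end{equation}
\end{definition}

By the coarea formula, \eqref{iso} holds if each set $A\subset\Omega$ has relative perimeter at least $J(|A|)$. Since $J(s)\ge h(1/2)\min\{s,1-s\}$, inequality \eqref{iso} bounds the $L^1$ distance from $u$ to its median. It therefore implies (P).

We next specify the notion of solution. A {\it control} is a field $\bv\in L^\infty(\Omega\times(0,T))^n$. Let $\mathcal{Y}=L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$, which is contained in $C([0,T];L^2)$.

\begin{definition}
The \textbf{solution} with control $\bv$ and initial value $y^0\in L^2$, and the \textbf{backward solution} with terminal value $\phi\in L^2$, are the functions $y,\psi\in\mathcal{Y}$ such that $y(0)=y^0$, $\psi(T)=\phi$, and, for a.e. $t$ and all $\chi\in H^1$,
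\begin{align}
\ip{y_t}{\chi}+\int\nabla y\cdot\nabla\chi&=\int y\,\bv\cdot\nabla\chi,\label{fwd}\\
-\ip{\psi_t}{\chi}+\int\nabla\psi\cdot\nabla\chi&=\int\chi\,\bv\cdot\nabla\psi.\label{bwd}
\end{align}
We write $U_\bv(T)\phi=\psi(0)$.
\end{definition}

The following standard facts need no regularity of $\partial\Omega$ \cite{DLi,Ouh}. Both problems are uniquely solvable and preserve order. Equation \eqref{fwd} conserves mass, constants solve \eqref{bwd}, and $\ip{y(t)}{\psi(t)}$ is constant in $t$. If $\|\bv\|_\infty\le M$ and $\Phi\in C^2$ is convex, with $\Phi''$ bounded on the range of $y$, then the chain rule and Young's inequality give
\begin{equation}
\label{ent}
\frac{d}{dt}\int\Phi(y)\le-\frac12\int\Phi''(y)|\nabla y|^2+\frac{M^2}{2}\int\Phi''(y)y^2.
\end{equation}

We also use interior regularity \cite{AS}. Backward solutions are continuous on $\Omega\times[0,T)$. Moreover, if $B(x,r)\subset\Omega$, $r^2\le T$, $r\|\bv\|_\infty\le1$, and $q\ge2$, then
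\begin{equation}
\label{loc}
|\psi(x,0)|^q\le C(n,q)\,r^{-n}\sup_{0\le t\le T}\int_{B(x,r)}|\psi(t)|^q.
\end{equation}
For $\mu\in\mathcal{P}(\Omega)$ and $t>0$, it follows that $A\mapsto\int U_\bv(t)1_A\,d\mu$ is an absolutely continuous probability measure. We define the solution starting from $\mu$ to be its density $y(t)$, so that
\begin{equation}
\label{meas}
\ip{y(t)}{\phi}=\int U_\bv(t)\phi\,d\mu\qquad\text{for all }\phi\in L^\infty.
\end{equation}
This agrees with the previous definition for densities in $L^2$, and it is compatible with concatenation of controls.

The operators $P_t=U_{\mathbf 0}(t)$ form the Neumann heat semigroup, which is self-adjoint on $L^2$. We write $P_t\mu$ for the solution with $\bv=\mathbf 0$. The semigroup is called \textbf{ultracontractive} if $\|P_t\|_{1\to\infty}<\infty$ for every $t>0$. By self-adjointness, it suffices that each $P_t$ be bounded from $L^1$ to $L^2$. By \eqref{meas}, $P_t\mu\le\|P_t\|_{1\to\infty}$ for all $\mu\in\mathcal{P}(\Omega)$.

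\section{Problem Formulation}
\label{secP}

Formally, each agent follows the equation $d\mathbf{Z}=\bv(\mathbf{Z},t)dt+\sqrt2\,d\mathbf{W}$, where $\mathbf{W}$ is a Wiener process, and is reflected at $\partial\Omega$. The law of $\mathbf{Z}(t)$ then solves
\begin{equation}
\label{pde}
y_t=\Delta y-\nabla\cdot(\bv y)\ \text{ in }\Omega\times(0,T),\qquad
\mathbf{n}\cdot(\nabla y-\bv y)=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=\mu.
\end{equation}
We work only with \eqref{pde}, understood as in Section \ref{secN}. The control $\bv$ {\it steers} $\mu$ to $f$ in time $T$ if $y(T)=f$. The {\it cost} is
\[
\cost_T(\mu,f)=\inf\{\|\bv\|_\infty:\ \bv\text{ steers }\mu\text{ to }f\text{ in time }T\},\qquad\inf\emptyset=\infty.
\]

\begin{definition}
A \textbf{reference trajectory} on $[0,T_0]$, $T_0>0$, is a solution $z$ of mass $1$, with some control $\bb$, such that $0<\inf z\le\sup z<\infty$ on $\Omega\times[0,T_0]$. Its \textbf{ratio} is $\kappa=\sup z/\inf z$. The \textbf{target class} $\Tar$ is the set of endpoints $z(T_0)$ of all reference trajectories.
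\end{definition}

Every density $f\in W^{1,\infty}$ with $\inf f>0$ lies in $\Tar$. Indeed, $z\equiv f$ is a reference trajectory on any interval, with $\bb=\nabla f/f$.

\begin{problem}
\label{p1}
Determine the domains on which every $\mu\in\mathcal{P}(\Omega)$ can be steered to every $f\in\Tar$ in every time $T>0$, and decide whether other targets can be reached.
\end{problem}

\begin{problem}
\label{p2}
Bound $\cost_T(\mu,f)$ in terms of the geometry of $\Omega$, and find its behavior as $T\to0$.
\end{problem}

\section{Controllability Analysis}
\label{secC}

\subsection{A Necessary and Sufficient Condition}

We begin our treatment of Problem \ref{p1} with initial densities that are bounded above and below.

\begin{lemma}
\label{interp}
Assume (P). Let $z$ be a reference trajectory on $[0,T]$ with control $\bb$, and let $y^0$ be a bounded density. If $y^0\ge c$ and $z\ge c$ for some $c>0$, then
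\[
\cost_T(y^0,z(T))\le\|\bb\|_\infty+\frac{C_P}{cT}\sup_{0\le t\le T}\|z(t)-P_ty^0\|_\infty.
\]
\end{lemma}
\begin{proof}
Let $u(t)=P_ty^0$, so that $c\le u\le\|y^0\|_\infty$. Since $z(t)-u(t)$ has mean zero, (P) gives
\[
\Big|\int_0^T\ip{z-u}{\chi}\,dt\Big|\le C_P\|z-u\|_\infty\int_0^T\|\nabla\chi\|_1\,dt\qquad\text{for all }\chi\in L^2(0,T;H^1).
\]
By the Hahn--Banach theorem in $L^1(\Omega\times(0,T))^n$, there is a field $\mathbf{F}$ with $\|\mathbf{F}\|_\infty\le C_P\|z-u\|_\infty$ such that $\ip{z-u}{\chi}=\int\mathbf{F}\cdot\nabla\chi$ for a.e. $t$ and all $\chi\in H^1$. Put $\theta=t/T$ and $y=(1-\theta)u+\theta z$. Then $y$ joins $y^0$ to $z(T)$ and solves \eqref{fwd} with $\bv=(\theta z\bb+\mathbf{F}/T)/y$. The bound follows from $y\ge\theta z$ and $y\ge c$.
\end{proof}

The next lemma, a form of Nash's logarithmic estimate, will turn upper bounds into lower bounds.

\begin{lemma}
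\label{loglem}
Assume (P). Let $y$ be a solution of mass $1$ with $0\le y\le K$ and $\|\bv\|_\infty\le M$. For $0<\eps\le1$, define
\begin{equation}
\label{wdef}
w=\log\frac{e(K+1)}{y+\eps}\ \ge1.
\end{equation}
Then $\|w(t)\|_1\le\log(2e(K+1))+2KC_PM+8K^2C_P^2/t$ for $t>0$.
\end{lemma}
\begin{proof}
Let $G=\int w$ and $G_0=\log(2e(K+1))$. By \eqref{ent}, $G'\le-\frac12\|\nabla w\|_2^2+\frac12M^2$. The set $\{y(t)\ge1/2\}$ has measure at least $1/(2K)$, and $w\le G_0$ on it. Hence
\[
C_P\|\nabla w\|_2\ge\|w-G\|_1\ge(G-G_0)_+/(2K).
\]
Thus $H=G-G_0-2KC_PM$ satisfies $H'\le-H^2/(8K^2C_P^2)$ wherever $H\ge0$. This gives $H(t)\le8K^2C_P^2/t$.
\end{proof}

To obtain necessary conditions, we compare controlled and free solutions. The following lemma is an analytic version of H\"older's inequality applied to the Girsanov density.

\begin{lemma}
\label{gir}
Let $y$ be the solution starting from $\mu\in\mathcal{P}(\Omega)$ with $\|\bv\|_\infty\le M$. For $q>1$ and $0\le\phi\in L^\infty$,
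\[
\ip{P_T\mu}{\phi}^q\le e^{\lambda T}\ip{y(T)}{\phi^q},\qquad\lambda=\frac{qM^2}{4(q-1)}.
\]
\end{lemma}
\begin{proof}
We may assume that $\inf\phi>0$. Let $u(t)=P_{T-t}\phi$, which is smooth in $t<T$ with values in $H^1$, and let $w=e^{-\lambda(T-t)}u^q$. For bounded $\chi\in H^1$ with $\chi\ge0$,
\[
-\ip{w_t}{\chi}+\int\nabla w\cdot\nabla\chi-\int\chi\,\bv\cdot\nabla w
=-e^{-\lambda(T-t)}\int\chi\,u^{q-2}\big[\lambda u^2+q(q-1)|\nabla u|^2+qu\,\bv\cdot\nabla u\big].
\]
The bracket is non-negative by the choice of $\lambda$. Let $\psi$ be the backward solution with terminal value $\phi^q$. Subtracting \eqref{bwd} and taking $\chi=(w-\psi)_+$ gives $-\frac{d}{dt}\|\chi\|_2^2\le\frac12M^2\|\chi\|_2^2$. Since $\chi(T)=0$, we get $w\le\psi$. Hence $(P_T\phi)^q\le e^{\lambda T}U_\bv(T)(\phi^q)$ in $\Omega$. Now integrate against $\mu$ and apply Jensen's inequality.
\end{proof}

We can now prove the first main result.

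\begin{theorem}
\label{main}
Let $\Omega$ satisfy (P). The following statements are equivalent.
\begin{enumerate}
\item[(i)] The Neumann heat semigroup is ultracontractive.
\item[(ii)] For every $T>0$ and $f\in\Tar$, we have $\sup_{\mu\in\mathcal{P}(\Omega)}\cost_T(\mu,f)<\infty$.
\item[(iii)] For every $T>0$, each density in $L^1$ can be steered in time $T$ to some bounded density.
\end{enumerate}
The implication (iii)$\Rightarrow$(i) holds without (P).
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $f=z(T_0)$ for a reference trajectory $z$. Put $\delta=\min\{T_0,T/2\}$, $t_0=(T-\delta)/3$, and $K=\|P_{t_0}\|_{1\to\infty}$. Use the control $\mathbf 0$ on $[0,3t_0]$. Then $y\le K$ on $[t_0,3t_0]$. Define $w$ by \eqref{wdef}. It is a convex function of $y$, so Jensen's inequality gives
\[
w(3t_0)\le P_{t_0}w(2t_0)\le K\|w(2t_0)\|_1.
\]
By Lemma \ref{loglem}, the right-hand side is bounded independently of $\eps$ and $\mu$. Letting $\eps\to0$, we find $c\le y(3t_0)\le K$, with $c>0$ independent of $\mu$. On the remaining interval, apply Lemma \ref{interp} to the restriction of $z$ to $[T_0-\delta,T_0]$.

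(ii)$\Rightarrow$(iii). The constant density $1$ belongs to $\Tar$.

(iii)$\Rightarrow$(i). If $y(T)$ is bounded, Lemma \ref{gir} with $q=2$ gives $\|P_Ty^0\|_2^2\le e^{M^2T/2}\|y(T)\|_\infty$. Thus $P_T$ maps $L^1$ into $L^2$. It is continuous on $L^1$, so by the closed graph theorem it is bounded from $L^1$ to $L^2$.
\end{proof}

The hypothesis (P) also has an exact meaning in terms of control.

\begin{proposition}
\label{local}
Condition (P) holds if and only if there is $C$ such that $\cost_T(y^0,1)\le C\|y^0-1\|_\infty/T$ for all $T>0$ and all densities with $\|y^0-1\|_\infty\le1/2$.
\end{proposition}
\begin{proof}
Under (P), Lemma \ref{interp} with $z\equiv1$ gives the bound with $C=2C_P$. Conversely, let $g\ne0$ be bounded with mean zero, and let $\phi\in H^1$. For small $\eps>0$, steer $1+\eps g$ to $1$ with $\|\bv_\eps\|_\infty\le2C\eps\|g\|_\infty/T$. Testing \eqref{fwd} with $P_{T-t}\phi$ gives
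\[
-\eps\ip{g}{P_T\phi}=\int_0^T\!\!\int y_\eps\,\bv_\eps\cdot\nabla P_{T-t}\phi.
\]
By \eqref{ent} with $\Phi(y)=(y-1)^2$, we have $y_\eps\to1$ in $C([0,T];L^2)$ as $\eps\to0$. Therefore
\[
|\ip{g}{P_T\phi}|\le\frac{2C\|g\|_\infty}{T}\int_0^T\|\nabla P_t\phi\|_1\,dt.
\]
Since $P_t\phi\to\phi$ in $H^1$ as $t\to0$, it follows that $|\ip{g}{\phi}|\le2C\|g\|_\infty\|\nabla\phi\|_1$. Taking for $g$ the sign of $\phi-\ip{\phi}{1}$ minus its mean gives (P).
\end{proof}

\subsection{Domains with a Given Modulus of Continuity}

The next two lemmas verify the conditions of Theorem \ref{main}. They follow familiar lines \cite{Maz,Gri}, and ultracontractivity on H\"older domains is known \cite{BD}. We give proofs because we need the precise dependence on $\omega$.

\begin{lemma}
\label{geom}
A $C^{0,\omega}$ domain has an isoperimetric function with $J(s)=cs/\omega(s^{1/n})$ for $0<s\le1/2$. In particular, it satisfies (P), and it satisfies (I) if $\int_0^1\omega(r)\,dr/r<\infty$.
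\end{lemma}
\begin{proof}
The required monotonicity of $J$ and $h$ follows from that of $\omega(r)/r$ and $\omega$. We first show that
\begin{equation}
\label{supp}
\|w\|_1\le C\omega(s^{1/n})\|\nabla w\|_1\qquad\text{if }w\in W^{1,1}\text{ and }|\{w\ne0\}|\le s\le1/2.
\end{equation}
Let $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge r\}$. Cover $\partial\Omega$ by $N$ boundary charts, with downward unit vectors $e_1,\dots,e_N$. There are $r_0,C_1>0$ such that the following holds for $r\le r_0$ and $\delta=C_1\omega(r)$. For each $x\in\Omega\setminus\Omega_r$, there is $i$ such that the segment from $x$ to $x+\delta e_i$ lies in $\Omega$ and ends in $\Omega_r$. Indeed, for small $r_0$ the ball $B(x,\delta+r)$ lies in one chart. There the graph varies by at most $C\omega(r)$ over a horizontal distance $r$, and $\delta\ge C\omega(r)+r$ if $C_1$ is large. Integration along these segments gives
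\begin{equation}
\label{layer}
\|w\|_1\le(N+1)\int_{\Omega_r}|w|+N\delta\|\nabla w\|_1.
\end{equation}

Let $r=2\sqrt n\,(2s)^{1/n}$, and suppose first that $r\le r_0$. Take a grid of cubes of diameter $r/2$. The cubes that meet $\Omega_r$ lie in $\Omega$, and $w$ vanishes on at least half of each. The Poincar\'e inequality on cubes gives $\int_{\Omega_r}|w|\le Cr\|\nabla w\|_1$, and \eqref{supp} follows from \eqref{layer}. If $r>r_0$, then $s$ is bounded below. Fix a connected smooth subdomain of $\Omega$ that contains $\Omega_{r_0}$ and has measure at least $3/4$. Then $w$ vanishes on a part of it of measure at least $1/4$. Its Poincar\'e inequality and \eqref{layer}, applied with $r_0$, give \eqref{supp} again.

Now let $u\in W^{1,1}$ have median $a$. For $k>a$, apply \eqref{supp} to $\min\{(u-k)_+,\eta\}$, divide by $\eta$, and let $\eta\to0$. With $c=1/C$, we obtain
\[
J(|\{u>k\}|)\le-\frac{d}{dk}\int_{\{u>k\}}|\nabla u|\qquad\text{for a.e. }k>a.
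\]
Integrating over $k>a$, and adding the same inequality for $-u$, proves \eqref{iso}. The last assertion follows from the substitution $s=r^n$.
\end{proof}

\begin{lemma}
\label{nash}
Let $J$ be an isoperimetric function. If $0\le u\in H^1$, $\|u\|_1\le1$, and $E=\|u\|_2^2\ge8$, then
\begin{equation}
\label{nasheq}
\|\nabla u\|_2^2\ge\tfrac18\,h(4/E)^2E.
\end{equation}
If $\int_0^{1/2}s\,J(s)^{-2}ds<\infty$, then the Neumann heat semigroup is ultracontractive.
\end{lemma}
\begin{proof}
Let $w=(u-E/4)_+$. Then $|\{w>0\}|\le4/E$, and $\|w\|_2^2\ge E/2$ because $w^2\ge u^2-Eu/2$. Applying \eqref{iso} to $w^2$ gives $2\|w\|_2\|\nabla w\|_2\ge h(4/E)\|w\|_2^2$, which proves \eqref{nasheq}.

For a density $y^0\in L^2$, the function $E(t)=\|P_ty^0\|_2^2$ therefore satisfies $E'\le-h(4/E)^2E/4$ wherever $E\ge8$. Hence, for $s\le1/2$, we have $E(t)\le4/s$ as soon as $t\ge4\int_0^srJ(r)^{-2}dr$. This time is independent of $y^0$ and tends to $0$ with $s$. So each $P_t$ is bounded from $L^1$ to $L^2$.
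\end{proof}

For the counterexamples we use domains with thin spikes, of a kind familiar from the spectral theory of the Neumann Laplacian \cite{NS}. For $k\ge2$, put $\ell_k=e^{-k^2}$ if $\beta=1/2$, and $\ell_k=e^{-24k}$ if $\beta=1$. Define
\[
\Omega^\beta=\{(x_1,x_2):|x_1|<1,\ -a<x_2<g(x_1)\},\qquad
g(x_1)=\sum_{k\ge2}\frac1k\Big(1-\frac{|x_1-2^{-k}|}{\ell_k}\Big)_+,
\]
where $a\in(0,1/2)$ is chosen so that the area is $1$. The summands have disjoint supports. The $k$th summand has modulus of continuity at most $k^{-1}\min\{1,r/\ell_k\}$. This is at most $C\omega_\beta(r)$, because $k^{-1}\le C\omega_\beta(\ell_k)$. Hence $\Omega^\beta$ is a $C^{0,\omega_\beta}$ domain.

The $k$th spike is a triangle of area $A_k=\ell_k/k$. Let $\phi_k\in H^1$ equal $kx_2$ on this triangle and $0$ elsewhere. Then
\[
0\le\phi_k\le1,\qquad\|\phi_k\|_1=A_k/3,\qquad\|\phi_k\|_2^2=A_k/6,\qquad\|\nabla\phi_k\|_2^2=k^2A_k.
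\]
The spectral theorem and Jensen's inequality give
\begin{equation}
\label{spike}
\ip{P_T\phi_k}{\phi_k}\ge\tfrac16A_ke^{-6k^2T}.
\end{equation}

\begin{theorem}
\label{rough}
(a) Let $\Omega$ be a $C^{0,\omega}$ domain with $\int_0^1\omega(r)^2dr/r<\infty$; for instance, let $\omega=\omega_\beta$ with $\beta>1/2$. Then every $\mu\in\mathcal{P}(\Omega)$ can be steered to every $f\in\Tar$ in every time $T>0$, with a bound on the control that is independent of $\mu$.

(b) On the $C^{0,\omega_{1/2}}$ domain $\Omega^{1/2}$, there is a density $y^0\in L^2$ that cannot be steered to any bounded density in any time $T<1/24$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{geom} and \ref{nash}, the substitution $s=r^n$, and Theorem \ref{main}.

For (b), let $y^0=c\sum_kk^{-1}A_k^{-1/2}\phi_k$, with $c$ normalizing the mass. This function lies in $L^2$. Suppose that $y(T)$ is bounded for some control. Then \eqref{spike}, positivity of $P_T$, and Lemma \ref{gir} with $q=4/3$ give
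\[
\tfrac c6\,k^{-1}A_k^{1/2}e^{-6k^2T}\le\ip{P_Ty^0}{\phi_k}\le CA_k^{3/4}\qquad\text{for all }k.
\]
Since $A_k^{-1/4}\ge e^{k^2/4}$, this forces $T\ge1/24$.
\end{proof}

\subsection{The Reachable Set}

Condition (I) implies the integral condition in Lemma \ref{nash}, since $s/J(s)\le1/h(1/2)$ for $s\le1/2$. Thus (I) implies both (P) and ultracontractivity. We now show that under (I) the class $\Tar$ cannot be enlarged.

\begin{theorem}
\label{reach}
Assume (I). For every $\mu\in\mathcal{P}(\Omega)$ and $T>0$, the set of densities to which $\mu$ can be steered in time $T$ is exactly $\Tar$.
\end{theorem}
\begin{proof}
By Theorem \ref{main}, it is enough to show that each solution with $\|\bv\|_\infty\le M$ has positive upper and lower bounds on $[3T/4,T]$.

We use Moser iteration. Suppose that $w\ge0$ satisfies $\sup_t\|w(t)\|_1\le N_1$ and
\begin{equation}
\label{moser}
\frac{d}{dt}\int w^p\le-\int|\nabla w^{p/2}|^2+p^2M^2\int w^p,\qquad p=2,4,8,\dots
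\end{equation}
We claim that, for every $L\ge\max\{4M,h(1/2)\}$,
\begin{equation}
\label{sup}
\|w(t)\|_\infty\le4e^{2L\Lambda}N_1\qquad\text{for }t\ge16\Lambda/L.
\end{equation}
By (I), $h$ is unbounded near $0$, so there is $s_p\in(0,1/2]$ with $h(s_p)=Lp$. Assume that $\|w\|_{p/2}\le N_{p/2}$ from some time on, and put $E=\|w\|_p^p/N_{p/2}^p$. Apply \eqref{nasheq} to $(w/N_{p/2})^{p/2}$. Together with \eqref{moser}, this gives $E'\le-h(4/E)^2E/16$ wherever $E\ge4/s_p$. Hence $\|w\|_p\le N_p:=(4/s_p)^{1/p}N_{p/2}$ after an additional time
\[
16\int_0^{s_p}\frac{ds}{s\,h(s)^2}\le\frac{16\Lambda}{Lp}.
\]
These times add up to at most $16\Lambda/L$. Moreover, $s_p<s$ implies $p\ge h(s)/L$, so that
\[
\sum_p\frac1p\log\frac1{s_p}=\int_0^1\sum_{p:\,s_p<s}\frac1p\,\frac{ds}{s}\le\int_0^1\frac{2L}{h(s)}\,\frac{ds}{s}=2L\Lambda.
\]
This proves \eqref{sup}. We fix $L$ so large that $16\Lambda/L\le T/4$.

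If the initial density is bounded, then $w=y$ satisfies \eqref{moser}. To see this, use \eqref{ent} with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=p(p-1)\min\{y,R\}^{p-2}$. Since $\Phi''(y)y^2\le p(p-1)\Phi(y)$, Gronwall's inequality allows us to let $R\to\infty$. Thus $y\le K:=4e^{2L\Lambda}$ on $[T/4,T]$. As $K$ is independent of the initial density, $U_\bv(t)\phi\le K\|\phi\|_1$ for bounded $\phi\ge0$ and $t\ge T/4$. By \eqref{meas}, the same upper bound holds for every $\mu$.

On $[T/4,T]$, define $w$ by \eqref{wdef}. The function $\Phi(y)=w^p$ has
\[
\Phi''(y)=\frac{p(p-1)w^{p-2}+pw^{p-1}}{(y+\eps)^2}.
\]
Since $w\ge1$, inequality \eqref{ent} again gives \eqref{moser}. Lemma \ref{loglem} bounds $\|w\|_1$ on $[T/2,T]$, and then \eqref{sup} bounds $\|w\|_\infty$ on $[3T/4,T]$. Both bounds are uniform in $\eps$, so $y$ has a positive lower bound on $[3T/4,T]$.
\end{proof}

\section{The Cost of Fast Steering}
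\label{secF}

\subsection{An Isoperimetric Bound}

We turn to Problem \ref{p2}. The first lemma makes a separation argument possible.

\begin{lemma}
\label{convex}
Fix a control $\bb$ and $M>0$. Call a non-negative solution admissible if it has a control with $\|\bv-\bb\|_\infty\le M$. Sums of admissible solutions are admissible. For a density $y^0\in L^2$, the set $\mathcal{R}$ of endpoints $y(T)$ of admissible solutions starting from $y^0$ is convex and weakly compact in $L^2$.
\end{lemma}
\begin{proof}
A function $y\in\mathcal{Y}$ is admissible exactly when there is a field $\mathbf{j}$ such that
\[
|\mathbf{j}|\le My,\qquad\ip{y_t}{\chi}+\int\nabla y\cdot\nabla\chi=\int(y\bb+\mathbf{j})\cdot\nabla\chi\quad\text{for all }\chi\in H^1.
\]
The control is $\bb+\mathbf{j}/y$, with $0/0=0$. These conditions define a closed convex cone in $\mathcal{Y}\times L^2(\Omega\times(0,T))^n$. By the energy estimate, its slice $\{y(0)=y^0\}$ is bounded, and hence weakly compact. The set $\mathcal{R}$ is a continuous linear image of this slice.
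\end{proof}

The following lemma measures how fast a bounded control can reduce the supremum of $y/z$.

\begin{lemma}
\label{key}
Let $J$ be an isoperimetric function, and let $z$ be a reference trajectory on $[0,T]$ with control $\bb$ and ratio $\kappa$. Suppose that $0<\sigma_0<\sigma_1\le1$ and
\[
MT\ge\kappa\int_{\sigma_0}^{\sigma_1}\frac{ds}{J(s)}.
\]
Then for each density $y^0\le z(0)/\sigma_0$, there is a control with $\|\bv-\bb\|_\infty\le M$ such that $y(T)\le z(T)/\sigma_1$.
\end{lemma}
\begin{proof}
Let $\mathcal{K}(t,\sigma)$ be the set of densities $g\le z(t)/\sigma$. It is convex and weakly compact in $L^2$. If the assertion fails, $\mathcal{K}(T,\sigma_1)$ is disjoint from the set $\mathcal{R}$ of Lemma \ref{convex}. There is then $\phi\in L^2$ with
\begin{equation}
\label{sep}
\max_{g\in\mathcal{R}}\ip{g}{\phi}<\min_{g\in\mathcal{K}(T,\sigma_1)}\ip{g}{\phi}.
\end{equation}
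Since both sets are bounded, we may take $\phi\in C_c^\infty(\Omega)$.

{\it Step 1: The dual equation.} Consider the weak Neumann problem
\[
-\psi_t=\Delta\psi+\bb\cdot\nabla\psi+M|\nabla\psi|,\qquad\psi(T)=\phi.
\]
For the backward heat equation with zero terminal value, the map from the source to the gradient of the solution has norm at most $(4\lambda)^{-1/2}$ in $L^2(e^{2\lambda t}dx\,dt)$, by the energy estimate. The nonlinearity is Lipschitz in $\nabla\psi$, so the contraction principle with $\lambda$ large gives a solution $\psi\in\mathcal{Y}$. Since $\phi\in H^1$ and the source is square-integrable, $\psi_t\in L^2(\Omega\times(0,T))$.

Put $\bv=\bb+M\nabla\psi/|\nabla\psi|$, with $0/0=0$. Then $\psi$ is the backward solution for $\bv$. Hence $|\psi|\le\|\phi\|_\infty$, and the solution $y$ with this control satisfies
\begin{equation}
\label{dual}
y(T)\in\mathcal{R},\qquad\ip{y(T)}{\phi}=\ip{y^0}{\psi(0)}.
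\end{equation}

{\it Step 2: An inequality for sublevel sets.} Define
\[
F(t,k)=\int_{\{\psi(t)<k\}}z(t),\qquad G(t,k)=\int(k-\psi(t))_+\,z(t)=\int_{-\infty}^kF(t,l)\,dl.
\]
Let $\Phi$ be smooth, convex, and nonincreasing. Test the equation for $z$ with $\Phi(\psi)$, and the equation for $\psi$ with $z\Phi'(\psi)$. Both functions lie in $L^2(0,T;H^1)$, because $z$ and $\psi$ are bounded. The terms containing $\nabla z$ or $\bb$ cancel, and we obtain
\[
\frac{d}{dt}\int z\,\Phi(\psi)=\int z\,\Phi''(\psi)|\nabla\psi|^2-M\int z\,\Phi'(\psi)|\nabla\psi|\ge M\int z\,|\Phi'(\psi)|\,|\nabla\psi|.
\]
Approximating $(k-\cdot)_+$ by such functions, we find that for $s<t$ and every $k$,
\[
G(t,k)-G(s,k)\ge M\,(\inf z)\int_s^t\|\nabla\min\{\psi(\tau),k\}\|_1\,d\tau.
\]
For a measurable set $A$, the masses that $z(\tau)$ gives to $A$ and to $\Omega\setminus A$ are at most $\sup z$ times their volumes, and $\sup z\ge1$. The symmetry of $J$ and the monotonicity of $J$ and $h$ therefore give $J(\int_Az(\tau))\le(\sup z)J(|A|)$. With \eqref{iso}, this yields
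\begin{equation}
\label{Gineq}
G(t,k)-G(s,k)\ge\frac M\kappa\int_s^t\!\int_{-\infty}^kJ(F(\tau,l))\,dl\,d\tau.
\end{equation}

Both $\psi$ and $z$ are continuous in time with values in $L^2$. Thus, as $\tau\to t$, we have $F(\tau,l)\to F(t,l)$ for all but countably many $l$. The function $J$ is lower semicontinuous on $[0,1]$, and $J(r)\ge h(\sigma)r$ for $0\le r\le\sigma<1$. Hence \eqref{Gineq} and Fatou's lemma give, for $0<\sigma<1$,
\begin{equation}
\label{Gder}
\liminf_{s\uparrow t}\frac{G(t,k)-G(s,k)}{t-s}\ge\frac M\kappa\,h(\sigma)\,G(t,k)\qquad\text{whenever }F(t,k)\le\sigma.
\end{equation}

{\it Step 3: A monotone quantity.} For $0<\sigma\le1$, we use the formula for tail averages from \cite{RU}:
\begin{equation}
\label{cvar}
V(t,\sigma):=\min_{g\in\mathcal{K}(t,\sigma)}\ip{g}{\psi(t)}=\max_{|k|\le\|\phi\|_\infty}\Big(k-\frac{G(t,k)}{\sigma}\Big).
\end{equation}
Indeed, $\psi\ge k-(k-\psi)_+$ shows that the minimum is at least the maximum. For equality, let $k$ be a $\sigma$-quantile of $\psi(t)$ under $z(t)dx$. Take $g=\sigma^{-1}z(t)(1_{\{\psi(t)<k\}}+\theta1_{\{\psi(t)=k\}})$, with $\theta\in[0,1]$ fixing the mass. This maximizer $k$ satisfies $F(t,k)\le\sigma$. Formula \eqref{cvar} also shows that $V$ is continuous.

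Define $\sigma(t)$ by $\int_{\sigma_0}^{\sigma(t)}ds/J=(t/T)\int_{\sigma_0}^{\sigma_1}ds/J$. On $(0,T)$, this function is $C^1$ and satisfies $0<\sigma<1$ and $\sigma'\le(M/\kappa)\sigma h(\sigma)$. Let $E(t)=V(t,\sigma(t))$. Fix $t\in(0,T)$, and let $k$ be the above maximizer at $(t,\sigma(t))$. For $s<t$, formula \eqref{cvar} gives
\[
E(s)-E(t)\ge\frac{G(t,k)-G(s,k)}{\sigma(s)}-G(t,k)\,\frac{\sigma(t)-\sigma(s)}{\sigma(s)\sigma(t)}.
\]
By \eqref{Gder}, $\liminf_{s\uparrow t}(E(s)-E(t))/(t-s)\ge0$. This holds at every $t\in(0,T)$ and $E$ is continuous, so $E$ is nonincreasing on $[0,T]$. By \eqref{dual},
\[
\ip{y(T)}{\phi}=\ip{y^0}{\psi(0)}\ge V(0,\sigma_0)\ge V(T,\sigma_1),
\]
which contradicts \eqref{sep}.
\end{proof}

When $\sigma_1=1$, the conclusion is $y(T)=z(T)$, since both functions have mass $1$. This gives an explicit bound on the cost.

\begin{theorem}
\label{explicit}
Assume (I). Let $f$ be the endpoint of a reference trajectory on $[0,T_0]$ with control $\bb$ and ratio $\kappa$. Then $\cost_T(\mu,f)\le\|\bb\|_\infty+\kappa\Lambda/T$ for all $\mu\in\mathcal{P}(\Omega)$ and $0<T\le T_0$. In particular, if $f\in W^{1,\infty}$ is a density with $\inf f>0$, then for all $\mu$ and all $T>0$,
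\[
\cost_T(\mu,f)\le\Big\|\frac{\nabla f}{f}\Big\|_\infty+\frac{\sup f}{\inf f}\cdot\frac1T\int_0^1\frac{ds}{J(s)}.
\]
\end{theorem}
\begin{proof}
Use the control $\mathbf 0$ on $[0,\eps]$. By ultracontractivity, $y(\eps)$ is bounded. Apply Lemma \ref{key} to the final portion of the reference trajectory of length $T-\eps$, with $\sigma_0$ small, $\sigma_1=1$, and $M=\kappa\Lambda/(T-\eps)$. Then let $\eps\to0$.
\end{proof}

For $\Omega=(0,1)$ we can take $J\equiv1$, which gives $\cost_T(\mu,1)\le1/T$. By Lemma \ref{lower} below, point masses near an endpoint show that the constant $1$ is optimal.

We also need to know that an error that is small in $L^1$ can be removed exactly at small cost.

\begin{corollary}
\label{correct}
Assume (I), and let $z$ be a reference trajectory on $[0,T]$ with control $\bb$ and ratio $\kappa$. If $0<\eta<1$ and $y^0$ is a bounded density with $\|y^0-z(0)\|_1\le\eta$, then
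\[
\cost_T(y^0,z(T))\le\|\bb\|_\infty+\frac{2\kappa}{T}\int_0^{\sqrt\eta}\frac{ds}{J(s)}.
\]
\end{corollary}
\begin{proof}
Let $M$ be the last term. Write $y^0=\min\{y^0,z(0)\}+ag$, where $0\le a\le\eta$ and $g$ is a bounded density. Under the control $\bb$, the solution starting from the first summand stays below $z$. By Lemma \ref{key} with $\sigma_0$ small and $\sigma_1=\sqrt\eta$, an admissible solution takes $g$ below $z(T/2)/\sqrt\eta$ at time $T/2$. By Lemma \ref{convex}, some admissible solution starting from $y^0$ therefore satisfies
\[
y(T/2)\le(1+\sqrt\eta)\,z(T/2)\le\frac{z(T/2)}{1-\sqrt\eta}.
\]
Since $J$ is symmetric, Lemma \ref{key} applies on $[T/2,T]$ with $\sigma_0=1-\sqrt\eta$, $\sigma_1=1$, and the same $M$.
\end{proof}

\subsection{The Short-Time Limit}

The lower bound holds on every domain. It uses the following form of Strassen's theorem \cite[Theorem 11.6.2]{Dud}. If two probability measures on a separable metric space satisfy $\mu(S)\le\nu(\{d(\cdot,S)\le a\})$ for all closed sets $S$, then $W_\infty(\mu,\nu)\le a$. On $\Omega$ it suffices to check compact sets, by inner regularity.

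\begin{lemma}
\label{lower}
For every $\mu\in\mathcal{P}(\Omega)$ and every density $f$, we have $\liminf_{T\to0}T\,\cost_T(\mu,f)\ge W_\infty(\mu,f)$.
\end{lemma}
\begin{proof}
Let $W$ be a real number larger than the left-hand side. Along a sequence $T\to0$, there are controls that steer $\mu$ to $f$ with $\|\bv\|_\infty\le M:=W/T$. Fix a nonempty compact set $S\subset\Omega$ and $\delta>0$, and let $A=\{d(\cdot,S)>W+2\delta\}$. We claim that
\begin{equation}
\label{str}
\int_Af\le1-\mu(S).
\end{equation}
We may assume that $A\neq\emptyset$. The function $D=\min\{d(\cdot,A),W+\delta\}$ satisfies $|\nabla D|\le1$. It vanishes on $A$ and equals $W+\delta$ on $S_\delta=\{d(\cdot,S)\le\delta\}$.

Let $\psi$ be the backward solution with terminal value $1_A$, so that $0\le\psi\le1$. Fix $q\ge2+2W/\delta$. Testing \eqref{bwd} with $q\psi^{q-1}e^{MD}$ gives
\[
-\frac{d}{dt}\int\psi^qe^{MD}\le q\int e^{MD}\psi^{q-2}\big[-(q-1)|\nabla\psi|^2+2M\psi|\nabla\psi|\big]\le\frac{qM^2}{q-1}\int\psi^qe^{MD}.
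\]
At time $T$ the integral equals $|A|\le1$. Since $MT=W$, it follows that
\[
\sup_t\int_{S_\delta}\psi(t)^q\le\exp\Big(\frac{qMW}{q-1}-M(W+\delta)\Big)\le e^{-M\delta/2}.
\]
For small $T$, the balls of radius $r=1/M$ centered in $S$ lie in $S_\delta$, and $r^2\le T$. By \eqref{loc}, $\sup_S\psi(0)^q\le CM^ne^{-M\delta/2}$, which tends to $0$. Since $\int_Af=\int\psi(0)\,d\mu$, this proves \eqref{str}. Strassen's theorem now gives $W_\infty(\mu,f)\le W+2\delta$.
\end{proof}

We are ready for the second main result. The control in its proof first carries almost all of the mass along interior paths, and then removes the error by Corollary \ref{correct}.

\begin{theorem}
\label{limit}
Assume (I); for instance, let $\Omega$ be a $C^{0,\omega}$ domain with $\int_0^1\omega(r)\,dr/r<\infty$. Then for every $\mu\in\mathcal{P}(\Omega)$ and every $f\in\Tar$,
\[
\lim_{T\to0}T\,\cost_T(\mu,f)=W_\infty(\mu,f)<\infty.
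\]
\end{theorem}
\begin{proof}
Let $f=z(T_0)$, where the reference trajectory $z$ has control $\bb$ and ratio $\kappa$. Lemma \ref{lower} gives the lower bound. With Theorem \ref{explicit}, it also gives $W_\infty(\mu,f)\le\kappa\Lambda$. For the upper bound, fix $W>W_\infty(\mu,f)$ and $\eps>0$. Choose $\eta\in(0,1/5)$ such that
\begin{equation}
\label{eta}
2\kappa\int_0^{\sqrt{5\eta}}\frac{ds}{J(s)}\le\eps W.
\end{equation}
Write $T=(1+3\eps)\tau$. We use four phases, of lengths $\eps\tau$, $\tau$, $\eps\tau$, and $\eps\tau$. In this proof, functions on $\Omega$ are extended by zero, $\|\cdot\|_1$ is the norm of $L^1(\R^n)$, and $o(1)$ refers to $\tau\to0$.

{\it Paths and mollifiers.} Let $\pi$ be a coupling of $\mu$ and $f$ with $d<W$ almost everywhere. Each pair $p=(x,x')$ with $d(x,x')<W$ is joined in $\Omega$ by a polygonal path of length less than $W$ whose intermediate vertices are rational. A given list of vertices works for an open set of pairs. Taking the first list that works, in a fixed enumeration, gives a measurable family of paths $\gamma_p:[0,1]\to\Omega$ of constant speed less than $W$. Choose $r\in(0,\eps)$ so small that the set
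\[
\Pi=\{p:\operatorname{dist}(\gamma_p([0,1]),\partial\Omega)>2r\}
\]
has $\pi(\Pi)\ge1-\eta$, and that $\|f(\cdot-\xi)-f\|_1\le\eta$ for $|\xi|\le r$.

Let $\Gamma_t$ be the heat kernel of $\R^n$. Choose a smooth density $\rho$ with compact support in the unit ball, and $R>0$, such that $\|\rho_R-\Gamma_1\|_1\le\eta$. Here $\rho_s=s^{-n}\rho(\cdot/s)$. Put $s_0=R\sqrt{\eps\tau}$. By scaling, $\|\rho_{s_0}-\Gamma_{\eps\tau}\|_1\le\eta$. We take $\tau$ so small that $s_0<r$ and $\eps\tau\le T_0$.

{\it Phase 1.} Use the control $\mathbf 0$. Both $P_t\mu$ and $\Gamma_t*\mu$ dominate the solution of the heat equation in $\Omega$ with Dirichlet condition and initial value $\mu$ \cite[Chapter 4]{Ouh}. The mass of that solution tends to $1$ as $t\to0$, because $\mu$ is carried by the open set $\Omega$. Thus $\|P_t\mu-\Gamma_t*\mu\|_1\to0$, and the state $y_1=P_{\eps\tau}\mu$ satisfies $\|y_1-\rho_{s_0}*\mu\|_1\le\eta+o(1)$.

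{\it Phase 2.} Measure time from the start of this phase, and let $s(t)=s_0+(r-s_0)t/\tau$. Writing $\xi_p=x-\gamma_p(t/\tau)$, define
\[
\zeta(x,t)=\int_\Pi\rho_{s(t)}(\xi_p)\,d\pi(p),\qquad
\mathbf{j}(x,t)=\int_\Pi\Big(\frac{\gamma_p'(t/\tau)}{\tau}+\frac{s'(t)}{s(t)}\,\xi_p\Big)\rho_{s(t)}(\xi_p)\,d\pi(p).
\]
These functions are smooth in $x$. They are supported in $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge r\}$, which is compact because $|\Omega|<\infty$. They satisfy $\zeta_t+\nabla\cdot\mathbf{j}=0$ and $|\mathbf{j}|\le(W+\eps)\zeta/\tau$.

Use the control $\bv=\mathbf{j}/\zeta$, with $0/0=0$, and let $y_2$ be the resulting state. The function $\zeta$ solves \eqref{fwd} with this control and the additional source $-\Delta\zeta$. Pairing its difference from the true solution with backward solutions bounded by $1$ gives
\[
\|y_2-\zeta(\tau)\|_1\le\|y_1-\zeta(0)\|_1+\int_0^\tau\|\Delta\zeta\|_1\,dt.
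\]
The first term is at most $2\eta+o(1)$. The second is at most
\[
\|\Delta\rho\|_1\int_0^\tau\frac{dt}{s(t)^2}=\|\Delta\rho\|_1\,\frac{\tau}{rs_0}=O(\sqrt\tau).
\]
Also, $\|\zeta(\tau)-f\|_1\le\eta+\|\rho_r*f-f\|_1\le2\eta$. Hence $\|y_2-f\|_1\le4\eta+o(1)$.

{\it Phase 3.} Use the control $\mathbf 0$. The state $y_3=P_{\eps\tau}y_2$ is bounded, by ultracontractivity. The semigroup is contractive and strongly continuous on $L^1$, and $z(T_0-\eps\tau)\to f$ in $L^1$. Therefore $\|y_3-z(T_0-\eps\tau)\|_1\le5\eta$ for small $\tau$.

{\it Phase 4.} By Corollary \ref{correct} and \eqref{eta}, $\cost_{\eps\tau}(y_3,f)\le\|\bb\|_\infty+W/\tau$.

Concatenating the four controls gives $\limsup_{T\to0}T\,\cost_T(\mu,f)\le(1+3\eps)(W+\eps)$. It remains to let $\eps\to0$ and $W\downarrow W_\infty(\mu,f)$.
\end{proof}

Theorem \ref{limit} applies to the modulus $\omega_\beta$ for every $\beta>1$. For $\beta=1$ the system is still controllable, by Theorem \ref{rough}, but the formula can fail.

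\begin{proposition}
\label{fail}
On the $C^{0,\omega_1}$ domain $\Omega^1$, there is a density $y^0\in L^1$ such that
\[
\liminf_{T\to0}T\,\cost_T(y^0,1)\ge\sqrt{24}>4\ge W_\infty(y^0,1).
\]
\end{proposition}
\begin{proof}
Any two points of $\Omega^1$ are joined by two vertical segments and a segment of the line $x_2=-a/2$, of total length less than $4$. Hence $W_\infty\le4$.

Let $y^0=c\sum_kk^{-2}A_k^{-1}\phi_k$, with $c$ normalizing the mass. Suppose that a control with $\|\bv\|_\infty\le M$ steers $y^0$ to $1$ in time $T$. By \eqref{spike} and Lemma \ref{gir} with $q=2$,
\[
\frac{c^2}{36}\,k^{-4}e^{-12k^2T}\le e^{M^2T/2}A_k\le e^{M^2T/2-24k}.
\]
Taking $k=\lfloor1/T\rfloor$ gives $M^2T^2\ge24-O(T\log(1/T))$.
\end{proof}

\section{Conclusion}
\label{secE}

On domains of finite volume with the $L^1$-Poincar\'e inequality, bounded velocity fields steer every probability measure to every target in $\Tar$, in every time, exactly when the Neumann heat semigroup is ultracontractive. Under the isoperimetric condition (I), the class $\Tar$ is the full reachable set, and the short-time cost is governed by the $\infty$-Wasserstein distance. For bounded domains with boundary modulus $|\log r|^{-\beta}$, controllability holds for $\beta>1/2$ and the cost formula holds for $\beta>1$. Neither extends to its endpoint. We have not characterized controllability on domains without the $L^1$-Poincar\'e inequality, and we have not found an explicit feedback law that attains the limiting cost.

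\end{document}
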